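\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assume}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ropt}{\rho^\star}
\newcommand{\eps}{\varepsilon}

\title{Moment Relaxations over Couplings beyond Carleman's Condition:\\ A Sharp Tail Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
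Tran and Soh introduced a hierarchy of semidefinite programs for minimizing a quadratic functional over couplings, and analyzed it under Carleman's condition. These programs see the marginals only through their moments. We ask how heavy the tails can be if the hierarchy is to converge whenever the moments determine the marginals.

The threshold turns out to be stretched-exponential decay. For determinate densities on the line, the hierarchy converges for every polynomial cost provided that all marginals but one integrate $e^{|x|^\alpha}$ for some $\alpha>0$. Carleman's condition corresponds to $\alpha\geq1$. The result extends coordinatewise to higher dimensions, and rests on a new existence theorem for the multidimensional moment problem.

The threshold is sharp. For any weight $\exp(|x|^{o(1)})$ we construct two smooth, positive, determinate densities that integrate the weight, such that every level of the hierarchy returns at most $\eps$ for the squared Wasserstein and Gromov--Wasserstein distances, while both true values are at least $1$.
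\end{abstract}

\section{Introduction}

Let $m\geq2$, and let $\mu_1,\dots,\mu_m$ be probability measures on $\RR^{n_1},\dots,\RR^{n_m}$ with finite moments of all orders. Put $n=n_1+\dots+n_m$, and write $\Pi$ for the set of their couplings. Given a polynomial $c$ on $\RR^n\times\RR^n$, we study relaxations of
\begin{equation}\label{eq:problem}
\ropt~:=~\inf_{\gamma\in\Pi}~\int c(\bx_1,\bx_2)\,d\gamma(\bx_1)\,d\gamma(\bx_2).
\end{equation}

\subsection{The moment hierarchy over couplings}

The hierarchy of Tran and Soh~\cite[Section 5.2]{TS} has two parameters, $r$ and $d$. Its variable is a linear functional $L$, with $L(1)=1$, on the polynomials of degree at most $2d$ in blocks $\bx_1,\dots,\bx_{2r}\in\RR^n$. The constraints are as follows.
\begin{itemize}
\item[(Sym)] $L$ is invariant under permutations of the blocks.
\item[(Mar)] $L(fh)=L(h)\int f\,d\mu_j$ whenever $f$ depends only on the $\RR^{n_j}$-component of $\bx_1$, and $h$ depends only on the other blocks.
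\item[(PSD)] $L(f^2)\geq0$ whenever $\deg f\leq d$. Moreover, let $0\leq t\leq r$, and split the blocks into groups $\bu,\bu',\bw$ of sizes $r-t,r-t,2t$. Then $L\big(F(\bu,\bw)F(\bu',\bw)\big)\geq0$ whenever $\deg_{\bu}F+\deg_{\bw}F\leq d$.
\end{itemize}
For $2d\geq\deg c$, let $\rho^r_d$ be the infimum of $L(c)$ under these constraints. We say that the hierarchy \emph{converges} if $\rho^r_d\to\ropt$ as $\min\{r,d\}\to\infty$.

\subsection{When is determinacy enough?}

A measure is \emph{determinate} if no other positive measure has the same moments. This is the natural hypothesis for a method whose input is a list of moments. Suppose, for comparison, that one minimizes over genuine probability measures whose marginals have the correct moments up to degree $2d$. By tightness and uniform integrability, the values tend to $\ropt$ for all determinate marginals. The analysis in~\cite{TS} assumes more, namely Carleman's condition, because (PSD) only tests positivity on squares.

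We determine for which tails this extra assumption can be dropped. For marginals with densities on the line, the answer is the following (Corollary~\ref{cor:threshold}).
\begin{quote}
\emph{Determinacy, together with tail bounds $\int\exp(|x|^{\alpha_j+o(1)})\,d\mu_j<\infty$, guarantees convergence if and only if at most one of the exponents $\alpha_j$ is zero.}
\end{quote}
Our first contribution is the convergence half (Theorem~\ref{thm:conv}). It follows from an existence theorem for the multidimensional moment problem (Theorem~\ref{thm:moment}). Our second contribution is the matching failure (Theorem~\ref{thm:fail}). We also show that a restriction on discrete marginals in the convergence theorem cannot be removed (Proposition~\ref{prop:discrete}). We do not obtain a rate of convergence.

\subsection{Examples}

The failure occurs for two standard costs, with $m=2$ and $n_1=n_2=1$.

{\bf Optimal transport.} The squared Wasserstein distance is \eqref{eq:problem} with $c_{\rm W}=(x_1-y_1)^2$.

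{\bf Gromov--Wasserstein.} Squared distances with the squared loss give
\[
c_{\rm GW}=\big((x_1-x_2)^2-(y_1-y_2)^2\big)^2.
\]

\subsection{Related work}

{\bf Moment relaxations.} Mula and Nouy~\cite{MN} applied moment relaxations to optimal transport, and the lift to several blocks that we study is that of~\cite{TS}. For unbounded domains, Klep, Magron and Sch\"otz~\cite{KMS} recently gave degree bounds for sum-of-squares certificates perturbed by partial sums of $\sum_k|x|^{2k}/(k!)^t$, $0<t<1$. These weights lie inside Carleman's range.

{\bf Existence of representing measures.} In two or more variables, a functional that is nonnegative on squares need not come from a measure~\cite{BCJ,Sch79}. Nussbaum~\cite{Nus} proved that it does if all but one of its coordinate marginals satisfy Carleman's condition. The best published marginal criterion that we know replaces this condition by density of the polynomials in $L^4$. It is due to Christensen and Schm\"udgen~\cite[Proposition 1]{Sch91}; see Marshall~\cite{Mar} for the attribution and for a related criterion.

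Theorem~\ref{thm:moment} needs only an $L^2$ condition, at the price of a mild tail bound. It applies to marginals for which the polynomials are dense in no $L^p$ with $p>2$ (Proposition~\ref{prop:beyond}). The idea of building a measure from a family of determinate one-variable problems is due to Eskin~\cite{Esk} and Nussbaum; see~\cite[Section 5]{PS}. There, determinacy of the whole family is a hypothesis on the mixed moments. Our new ingredient, Lemma~\ref{lem:transfer}, deduces it from the marginals.

{\bf Measures close to indeterminacy.} Discrete measures that are barely determinate were used for multivariate counterexamples by Berg and Thill~\cite{BT}, and studied systematically by Berg and Dur\'an~\cite{BD}. Our use of the nodes $k^4$ is inspired by the explicit solutions of Berg and Valent~\cite{BV}. Lemma~\ref{lem:test} belongs to the theory of weighted approximation on discrete sets, for which see Borichev and Sodin~\cite{BS}.

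\subsection*{Notation}
We write $\NN=\{1,2,\dots\}$, and $\cN$ is the standard Gaussian measure on $\RR$. Polynomials have real coefficients. A linear functional $L$ on a polynomial ring is \emph{positive} if $L(f^2)\geq0$ for all $f$, and then $\|f\|=L(f^2)^{1/2}$. It is a \emph{moment functional} if it is integration against a positive measure. Constants $C$ may change from line to line.

\section{Background on the moment problem}

We use the following classical facts. Those without a reference can be found in~\cite{Akh,Sch17}.
\begin{itemize}
\item[(F1)] (Haviland) A functional is a moment functional if and only if it is nonnegative on nonnegative polynomials. In particular, positive functionals on $\RR[x]$ are moment functionals, so we may speak of their determinacy.
\item[(F2)] (M.~Riesz) If a positive functional on $\RR[x]$ is indeterminate, then $|v(z)|\leq Ce^{|z|}\|v\|$ for all polynomials $v$ and all $z\in\CC$. Conversely, if $|v(i)|\leq C\|v\|$ for all $v$, then it is indeterminate.
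\item[(F3)] (Petersen~\cite{Pet}) A measure on $\RR^n$ with determinate coordinate marginals is determinate.
\item[(F4)] (\cite{BD}) Say that a measure $\lambda$ on $\RR$ has \emph{infinite index} if $(1+x^2)^N\lambda$ is determinate for all integers $N\geq0$. A determinate measure whose support has a finite accumulation point has infinite index.
\item[(F5)] (\cite[Chapter 3]{Las}) If $L(f^2)\geq0$ for $\deg f\leq k$, then $|L(x^\alpha)|\leq\max\{L(1),\max_jL(x_j^{2k})\}$ for $|\alpha|\leq2k$.
\item[(F6)] (Putinar~\cite{Put}) Suppose that the quadratic module generated by $g_1,\dots,g_k$ contains $R-|z|^2$ for some $R$. Then it contains every polynomial that is strictly positive on $\{g_1\geq0,\dots,g_k\geq0\}$.
\end{itemize}
By (F2), if $L'$ and $L$ are positive functionals on $\RR[x]$ with $L'\leq L$ on squares, then determinacy and infinite index both pass from $L$ to $L'$.

\section{Convergence under stretched-exponential tails}

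A \emph{pseudo-coupling} is a positive functional $\ell$ on the polynomials on $\RR^n$ that agrees with $\mu_j$ on the polynomials on $\RR^{n_j}$, for each $j$. We start with a simple observation.

\begin{proposition}\label{prop:feasible}
If $\ell$ is a pseudo-coupling, then $\rho^r_d\leq(\ell\otimes\ell)(c)$ for all $r,d$. In particular, $\rho^r_d\leq\ropt$.
\end{proposition}
\begin{proof}
The functional $\ell^{\otimes2r}$ satisfies (Sym) and (Mar). Tensor powers of $\ell$ are positive, because Kronecker products of positive semidefinite matrices are positive semidefinite. Finally, $\ell^{\otimes 2r}\big(F(\bu,\bw)F(\bu',\bw)\big)=\ell^{\otimes2t}(\bar F^2)\geq0$, where $\bar F(\bw)=\ell^{\otimes(r-t)}(F(\cdot,\bw))$.
\end{proof}

\subsection{Main convergence result}

Let $\lambda_1,\dots,\lambda_n$ be the one-dimensional coordinate marginals of $\mu_1,\dots,\mu_m$, listed in any order.

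\begin{assume}[Determinacy]\label{as:det}
Every $\lambda_j$ is determinate, and $\lambda_1,\dots,\lambda_{n-1}$ have infinite index.
\end{assume}

\begin{assume}[Tails]\label{as:tail}
For some $\alpha>0$ we have $\int e^{|x|^\alpha}d\lambda_j<\infty$ for $j=2,\dots,n$.
\end{assume}

By (F4), the index condition is automatic for determinate marginals whose supports are not discrete.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:det} and~\ref{as:tail}, the hierarchy converges for every polynomial cost.
\end{theorem}

{\bf Outline of the proof.}
\begin{itemize}
\item {\bf Step 1.} Determinacy in a variable $x$ survives multiplication by $g^2$, if the moments of $g$ grow at most like a power of the factorial.
\item {\bf Step 2.} Removing one variable at a time, we deduce that every pseudo-coupling comes from a coupling.
\item {\bf Step 3.} The constraint (PSD) reduces the quadratic problem to this statement about one block.
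\end{itemize}

\subsection{Step 1: Transfer of determinacy}

\begin{lemma}\label{lem:transfer}
Let $L$ be a positive functional on a polynomial ring, and let $x$ be one of the variables. Suppose that $L|_{\RR[x]}$ has infinite index. Let $g$ be a polynomial with $L(g^{4k})\leq C(k!)^{4B}$ for all $k$, where $B\in\NN$. Then the functional $u\mapsto L(u(x)g^2)$ is determinate.
\end{lemma}

\begin{proof}
The idea is to trade each factor $g$ for a factor $x^N$, where $N=4B$. Write an integer $j\geq0$ as $j=N(k-1)+s$ with $k\geq1$ and $0\leq s<N$, and set $\beta_j=\|g^kx^s\|$. We claim that every polynomial $v=\sum_jv_jx^j$ satisfies
\begin{equation}\label{eq:trade}
\|gv\|~\leq~\|x^Nv\|+3\sum_j\beta_j|v_j|.
\end{equation}

Put $u_0=x^Nv$, and divide repeatedly: $u_k=x^Nu_{k+1}+r_k$ with $\deg r_k<N$. Thus $u_1=v$, $r_0=0$, and $r_k=\sum_{s<N}v_{N(k-1)+s}x^s$ for $k\geq1$. Let $a_k=\|g^ku_k\|$ and $b_k=\|g^kr_k\|$. Both vanish for large $k$. For $k\geq1$,
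\[
u_k^2=(u_{k-1}-r_{k-1})\,u_{k+1}+u_kr_k.
\]
Multiply by $g^{2k}$ and apply $L$. The Cauchy--Schwarz inequality gives
\[
a_k^2\leq(a_{k-1}+b_{k-1})\,a_{k+1}+a_kb_k.
\]
Hence $a_k\leq\sqrt{(a_{k-1}+b_{k-1})a_{k+1}}+b_k$, and so
\[
2a_k-a_{k-1}-a_{k+1}\leq b_{k-1}+2b_k.
\]
Summing over $k\geq1$ gives $a_1-a_0\leq3\sum_kb_k$, which proves \eqref{eq:trade}.

Since $j!\geq((k-1)!)^N$, we have
\[
\beta_j\leq L(g^{4k})^{1/4}L(x^{4s})^{1/4}\leq C(k!)^B\leq C\sqrt{j!}.
\]
Now suppose that $u\mapsto L(ug^2)$ is indeterminate. By (F2), $|v(z)|\leq Ce^{|z|}\|gv\|$, so Cauchy's estimate gives $|v_j|\leq C(e/j)^j\|gv\|$ for $j\geq1$. The series $\sum_j\sqrt{j!}\,(e/j)^j$ converges. There is therefore a $J$, independent of $v$, such that
\[
3\sum_{j\geq J}\beta_j|v_j|\leq\tfrac12\|gv\|.
\]
For $v=x^Jp$, inequality \eqref{eq:trade} now gives $\|gv\|\leq2\|x^{N+J}p\|$. Consequently, for every $p\in\RR[x]$,
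\[
|p(i)|^2=|v(i)|^2\leq C\|gv\|^2\leq 4C\,L\big((1+x^2)^{N+J}p^2\big).
\]
By (F2), this contradicts the assumption of infinite index.
\end{proof}

\subsection{Step 2: Existence of a representing measure}

\begin{theorem}\label{thm:moment}
Let $L$ be a positive functional on $\RR[x_1,\dots,x_n]$. Suppose that
\begin{enumerate}
\item[(i)] $L|_{\RR[x_j]}$ has infinite index for $j=1,\dots,n-1$;
\item[(ii)] there are $B,C$ such that $L(x_j^{2k})\leq C(k!)^B$ for $j=2,\dots,n$ and all $k$.
\end{enumerate}
Then $L$ is a moment functional.
\end{theorem}

\begin{proof}
We use induction on $n$. The case $n=1$ is (F1). Write $x=x_1$ and $y=(x_2,\dots,x_n)$.

Every $g\in\RR[y]$ satisfies the growth hypothesis of Lemma~\ref{lem:transfer}. Indeed, if $\deg g\leq q$ with $q\geq1$, then expanding $g^{4k}$ and using (F5) gives $L(g^{4k})\leq C^{k+1}((2qk)!)^B$, and $(2qk)!\leq(2q)^{2qk}(k!)^{2q}$.

Let $h\in\RR[y]$ be a sum of squares. The positive functional $u\mapsto L(u(x)h)$ is dominated on squares by $u\mapsto L(u(x)(1+h)^2)$, which is determinate by the lemma. So it has a unique representing measure $\sigma_h$ on $\RR$. By uniqueness, $h\mapsto\sigma_h$ is additive and positively homogeneous. Every polynomial is a difference of squares, so this map extends to a linear map from $\RR[y]$ to signed measures with finite absolute moments, and
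\[
L(u(x)h(y))=\int u\,d\sigma_h\qquad\text{for all }u,h.
\]

For a Borel set $A\subseteq\RR$, put $L_A(h)=\sigma_h(A)$. Then $0\leq L_A(g^2)\leq L(g^2)$ for $g\in\RR[y]$. Hence $L_A$ satisfies (i) and (ii) in the variables $x_2,\dots,x_n$. By induction it is a moment functional.

Finally, let $f=\sum_kx^kf_k(y)$ be a nonnegative polynomial. By dominated convergence,
\[
L(f)=\sum_k\int x^k\,d\sigma_{f_k}=\lim_{\delta\downarrow0}\sum_{j\in\mathbb Z}L_{[j\delta,(j+1)\delta)}\big(f(j\delta,\cdot)\big)\geq0.
\]
The result follows from (F1).
\end{proof}

Assumption~\ref{as:tail} implies (ii), since $x^{2k}\leq(2k/\alpha)^{2k/\alpha}e^{|x|^\alpha}$. Under our two assumptions, every pseudo-coupling is therefore represented by a measure. By (F3) its marginals are the $\mu_j$, so it belongs to $\Pi$.

\subsection{Step 3: From one block to the hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
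Take feasible functionals along any sequence with $\min\{r,d\}\to\infty$. By (Sym), (Mar) and (F5), their values on each fixed monomial are eventually bounded. A subsequence thus converges to a functional $L$ on the polynomials in infinitely many blocks. It satisfies (Sym), (Mar) and (PSD) without restrictions on the degree. In view of Proposition~\ref{prop:feasible}, it suffices to show that $L(c)\geq\ropt$.

Write $c=\sum_{a,b}Q_{ab}\varphi_a(\bx_1)\varphi_b(\bx_2)$ with finitely many monomials $\varphi_a$, and put $q(z)=z^\top Qz$. Let $K$ be the closure of $\{(\int\varphi_a\,d\gamma)_a:\gamma\in\Pi\}$. This set is compact and convex, and $\min_Kq=\ropt$. By (Sym), the formula
\[
\Lambda(z_{a_1}\cdots z_{a_k})=L\big(\varphi_{a_1}(\bx_1)\cdots\varphi_{a_k}(\bx_k)\big)
\]
defines a functional on $\RR[z]$ with $\Lambda(1)=1$ and $\Lambda(q)=L(c)$.

Given $p\in\RR[z]$, make the same substitution in each of its monomials to obtain a polynomial $\tilde p$. For disjoint groups of blocks $\bu,\bu'$ and one further block $\bw$, put
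\[
\ell_p(f)=L\big(\tilde p(\bu)\,\tilde p(\bu')\,f(\bw)\big).
\]
By (PSD), $\ell_p$ is positive. Also $\ell_p(1)=\Lambda(p^2)$ and $\ell_p(\varphi_a)=\Lambda(p^2z_a)$. If $\ell_p(1)=0$, then $\ell_p=0$ by Cauchy--Schwarz. Otherwise $\ell_p/\ell_p(1)$ is a pseudo-coupling by (Mar), and so comes from a coupling by Step 2. In both cases,
\begin{equation}\label{eq:affine}
\Lambda(p^2g)\geq0\quad\text{for every affine $g$ that is nonnegative on $K$.}
\end{equation}

Fix $\eps>0$ and a box $\{|z_a|\leq R\text{ for all }a\}$ containing $K$. By separation and compactness, there are finitely many affine functions, nonnegative on $K$ and including the $R\pm z_a$, that define a polytope on which $q>\ropt-\eps$. The identity
\[
2R(R^2-z_a^2)=(R+z_a)^2(R-z_a)+(R-z_a)^2(R+z_a)
\]
shows that (F6) applies. Together with \eqref{eq:affine}, it gives $\Lambda(q)\geq\ropt-\eps$.
\end{proof}

\section{Failure under heavier tails}

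\subsection{Main non-convergence result}

\begin{theorem}\label{thm:fail}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(s)=O(s^\alpha)$ as $s\to\infty$ for every $\alpha>0$. For every $\eps>0$ there are determinate probability measures $\mu,\nu$ on $\RR$, with positive $C^\infty$ densities and
\[
\int e^{\omega(|x|)}\,d(\mu+\nu)<\infty,
\]
such that for each of the costs $c_{\rm W}$ and $c_{\rm GW}$,
\[
\ropt\geq1\qquad\text{and}\qquad\rho^r_d\leq\eps\quad\text{for all }r\geq1,\ d\geq2.
\]
The upper bounds are witnessed by a pseudo-coupling.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $\omega_1,\dots,\omega_m:[0,\infty)\to[1,\infty)$ be nondecreasing, and suppose that the limits $\alpha_j=\lim_{s\to\infty}\log\omega_j(s)/\log s\in[0,\infty]$ exist. The following are equivalent.
\begin{enumerate}
\item The hierarchy converges for all polynomial costs and all determinate marginals $\mu_j$ on $\RR$ that have densities and satisfy $\int e^{\omega_j(|x|)}d\mu_j<\infty$.
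\item At most one $\alpha_j$ is zero.
\end{enumerate}
\end{corollary}
\begin{proof}
If at most one exponent is zero, list that marginal first and apply Theorem~\ref{thm:conv}. If $\alpha_1=\alpha_2=0$, apply Theorem~\ref{thm:fail} to $\omega_1+\omega_2$. Take the other marginals uniform on $[0,1]$, tensor the pseudo-coupling with them, and use Proposition~\ref{prop:feasible}.
\end{proof}

{\bf Outline of the proof of Theorem~\ref{thm:fail}.} We start from a signed measure on a finite grid whose cost is too low. We then add a small positive measure that makes the sum nonnegative on all squares. The difficulty is to keep the marginals determinate while controlling their tails.
\begin{itemize}
\item {\bf Step 1.} We prove an interpolation formula, and construct the polynomials that will certify determinacy.
\item {\bf Step 2.} We build the added measure. Moving mass far away in $y$ lets us reduce its size, which brings the $x$-marginal closer to determinacy. We alternate between the two variables.
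\item {\bf Step 3.} We choose the signed measure and smooth the marginals.
\end{itemize}

\subsection{Step 1: Interpolation near the fourth powers}

\begin{lemma}\label{lem:interp}
Let $Y\in\NN$ and $z_k=k^3\max\{k,Y\}$ for $k\in\NN$. Choose any $w_k\in[z_k,z_k+\frac12]$, and put $E_k(s)=\prod_{l\neq k}(1-s/w_l)$. Then
\[
|E_k(w_k)|^{-1}\leq Ce^{-k}\qquad\text{and}\qquad|E_k(w_k)|^{-1}\leq C_Y\,ke^{-\pi k},
\]
where $C$ is absolute and $C_Y$ depends only on $Y$. Every polynomial $p$ satisfies
\begin{equation}\label{eq:lagrange}
p(s)=\sum_kp(w_k)\frac{E_k(s)}{E_k(w_k)}\qquad(s\in\CC).
\end{equation}
\end{lemma}

\begin{proof}
We have $|z_l-z_k|\geq|l-k|^3$ and $z_l\geq l^3$. Hence
\[
|w_l-w_k|\geq|z_l-z_k|\Big(1-\frac1{2|l-k|^3}\Big),\qquad w_l\leq z_l\Big(1+\frac1{2l^3}\Big).
\]
So it suffices to prove the two bounds when $w_k=z_k$. The sequence $z_k/k^3$ is nondecreasing. Comparing factor by factor, and using the product formula for $\Gamma$ and Stirling's formula,
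\[
\prod_{l\neq k}\Big|1-\frac{z_k}{z_l}\Big|\geq\prod_{l\neq k}\Big|1-\frac{k^3}{l^3}\Big|=\frac{k!}{3|\Gamma(1+ke^{i\pi/3})|^2}\asymp k^{-1/2}e^{\pi k/\sqrt3}.
\]
This proves the first bound. The products for $\sin$ and $\sinh$ give
\begin{equation}\label{eq:sinh}
\prod_{l\neq k}\Big(1-\frac{k^4}{l^4}\Big)=(-1)^{k-1}\frac{\sinh\pi k}{4\pi k}.
\end{equation}
For $k>Y$, this product differs from $E_k(z_k)$ only in the factors with $l<Y$. The ratio of the two has a positive limit as $k\to\infty$, which proves the second bound.

For \eqref{eq:lagrange}, interpolate at $w_1,\dots,w_J$ and let $J\to\infty$. The numerators are at most $e^{2|s|}$ in modulus, since $\sum_l1/w_l\leq2/Y$. The denominators are at least $|E_k(w_k)|$ in modulus, since the omitted factors lie in $(0,1)$. Dominated convergence applies.
\end{proof}

\begin{lemma}\label{lem:test}
There are polynomials $P_n$, $n\in\NN$, such that
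\[
P_n(0)=1,\qquad\xi_n:=\sum_{k\geq1}e^{-\pi k}|P_n(k^4)|\to0,\qquad|P_n(s)|+|P_n'(s)|\leq Ce^{3|s|}\quad(s\in\CC).
\]
\end{lemma}

\begin{proof}
Suppose that the first two requirements cannot be met. By the Hahn--Banach theorem there are $a_k=O(e^{-\pi k})$, with $a_0=-1$, such that $\sum_{k\geq0}a_kp(k^4)=0$ for all polynomials $p$. Put
\[
G(z)=z\prod_{l\geq1}\Big(1-\frac z{l^4}\Big)=\frac{\sqrt z}{\pi^2}\sin(\pi z^{1/4})\sinh(\pi z^{1/4}),\qquad H(z)=\sum_{k\geq0}a_k\frac{G(z)}{z-k^4}.
\]
Since $|H(z)|\leq C(1+|z|)\prod_l(1+|z|/l^4)$, the function $H$ is entire of order at most $1/4$. Also $H(0)=-1$, and $H(k^4)=O(1/k)$ by \eqref{eq:sinh}.

Taking $p(s)=(z^j-s^j)/(z-s)$ gives, for $j\geq1$,
\[
z^jH(z)=\sum_{k\geq1}a_kk^{4j}\frac{G(z)}{z-k^4}.
\]
For real $x\geq2$ we have $|G(x)/(x-k^4)|\leq C\sqrt x\,e^{\pi x^{1/4}}$; when $|x-k^4|\leq1$, this follows from the mean value theorem. For large $x$, choose $j$ with $4j+2\leq\pi x^{1/4}<4j+6$. Then
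\[
\sum_{k\geq1}k^{4j}e^{-\pi k}\leq2\sup_{s>0}s^{4j+2}e^{-\pi s}=2\Big(\frac{4j+2}{\pi e}\Big)^{4j+2}\leq Cx^{j+1/2}e^{-\pi x^{1/4}}.
\]
It follows that $|H(x)|\leq Cx$ for large $x$. By the Phragm\'en--Lindel\"of principle, an entire function of order less than $1/2$ that is bounded on a ray is constant. Applying this to $(H(z)+1)/z$ shows that $H$ is affine. This is incompatible with $H(0)=-1$ and $H(k^4)\to0$.

For the last requirement, apply \eqref{eq:lagrange} with $w_k=k^4$ to $(P_n(s)-1)/s$. This gives $|P_n(s)-1|\leq C(1+\xi_n)|s|e^{2|s|}$. Cauchy's estimate bounds the derivative.
\end{proof}

To obtain densities, we will move each integer by a very small amount. Fix $I=[0,t_0]$ with $0<t_0\leq\frac12$. For $t\in I$, $x\in\NN$ and a polynomial $u$, put
\[
\phi_t(x)=x+te^{-x^2},\qquad u^*(x)=\max_{t\in I}|u(\phi_t(x))|.
\]

\begin{lemma}\label{lem:damp}
There is an absolute constant $C_0$ with the following property. For each $\eta\in(0,1)$ there are $N\in\NN$, a constant $C_\eta$ and polynomials $u_n$ with $u_n(0)=1$ such that, for all $n,x,k\in\NN$,
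\[
\int u_n^2\,d\cN\leq C_0\eta,\qquad u_n^*(x)\leq C_0\eta e^{x^2},\qquad u_n^*(k^4)\leq C_0\eta+C_\eta k^{N-1}|P_n(k^4)|.
\]
\end{lemma}

\begin{proof}
Let $h(s)=\max\{0,1-|s|/\eta\}$. By the Weierstrass theorem with a Gaussian weight, there is a polynomial $q$ with $|q-h|\leq\eta e^{s^2/8}$ on $\RR$. Approximating to within half this error and adding a constant, we may take $q(0)=1$. Put $u_n=qP_n$ and $N=4\deg q+1$. The first two bounds follow from $|P_n(s)|\leq Ce^{3|s|}$. The third follows from the bound on $P_n'$, which gives
\[
|u_n(\phi_t(x))|\leq|q(\phi_t(x))|\,|P_n(x)|+\eta e^{(x+1)^2/8}\cdot Ce^{3(x+1)}e^{-x^2}.\qedhere
\]
\end{proof}

\subsection{Step 2: A small measure that controls mixed differences}

Put $W(x)=\exp\big(\omega(x+1)+\log^2(x+1)\big)$. This weight grows faster than every polynomial, and $\log W(x)\leq C_\alpha x^\alpha$ on $\NN$ for every $\alpha>0$.

An \emph{array} on $\NN$ is a real family $S=(S_t(x))_{t\in I,\,x\in\NN}$ for which the norm
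\[
\|S\|_W=\sum_xW(x)|S|(x),\qquad\text{where }|S|(x)=\sup_{t\in I}|S_t(x)|,
\]
is finite. It acts on polynomials by $S_t[p]=\sum_xS_t(x)p(\phi_t(x))$. Arrays on $\NN^2$ are defined in the same way, with the weight $W(x)W(y)$ and with $\phi_t$ applied to each coordinate. In both cases the arrays form a Banach space. We write $S\equiv S'$ if $S_t[p]=S'_t[p]$ for all $t$ and $p$. This relation is preserved by norm limits and by tensor products.

We use three classes of arrays.
\begin{itemize}
\item $\cR_a$ consists of the finitely supported arrays on $\NN$ that annihilate the polynomials of degree less than $a$, for every $t$.
\item $\cS$ consists of the arrays on $\NN$ that are supported on the fourth powers together with a finite set, and satisfy $|S|(k^4)=O(ke^{-\pi k})$.
\item $\cC$ consists of the finite sums of arrays $S\otimes R$ and $R\otimes S$ with $S\in\cS$ and $R\in\cR_1$.
\end{itemize}

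\begin{lemma}\label{lem:far}
Let $R\in\cR_a$. For every $Y\in\NN$ there is $R^Y\in\cS$, supported on the points $z_k=k^3\max\{k,Y\}$, such that $R^Y\equiv R$ and
\[
|R^Y|(z_k)\leq C_RY^{-a}e^{-k}.
\]
For each $\beta>0$ we have $\|R^Y\|_W\leq C_R\exp(C_\beta Y^\beta)$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:interp} with $w_k=\phi_t(z_k)$, and set $R^Y_t(z_k)=R_t[E_k]/E_k(w_k)$. This makes sense because $R$ has finite support. By \eqref{eq:lagrange}, $R^Y\equiv R$. The $j$th Taylor coefficient of $E_k$ has modulus at most $(2/Y)^j/j!$, and $R_t$ annihilates the terms with $j<a$. Hence $|R_t[E_k]|\leq C_RY^{-a}$. The two bounds of Lemma~\ref{lem:interp} now give the displayed estimate and the decay required in $\cS$. Finally, $z_k\leq Yk^4$, so for $0<\alpha\leq1/8$,
\[
\log W(z_k)\leq C_\alpha Y^\alpha\sqrt k\leq\tfrac12k+\tfrac12C_\alpha^2Y^{2\alpha}.\qedhere
\]
\end{proof}

The next lemma is the main step. It sends mass at $x=k^4$ to heights $y\geq k^N$, where $N$ may be arbitrarily large. This is where we need $\omega$ to grow more slowly than every power.

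\begin{lemma}\label{lem:move}
Let $U^1,\dots,U^p\in\cC$, let $A_0\subset\NN$ be finite, and let $0<\theta<1$. There are $\tilde U^i\in\cC$ with $\tilde U^i\equiv U^i$, and a polynomial $u$ with $u(0)=1$, such that for every $i$,
\[
\|\tilde U^i-U^i\|_W<\theta,\qquad\sum_{x,y}u^*(x)|\tilde U^i|(x,y)<\theta,\qquad\max_{A_0}u^*<\theta,\qquad\int u^2d\cN<\theta.
\]
The same holds with the roles of $x$ and $y$ exchanged.
\end{lemma}

\begin{proof}
We treat all the $U^i$ with the same parameters and omit the index $i$. Write $U=\sum_jS_j\otimes R_j+U'$, where $S_j\in\cS$, $R_j\in\cR_1$, and $U'(x,\cdot)=0$ for all but finitely many $x$. Let $A\supseteq A_0\cup\{1\}$ be a finite set that contains these exceptional $x$, and all points in the supports of the $S_j$ that are not fourth powers.

Put $B=1+\max_i\|U^i\|_W$. Choose $\eta$ so small that $BC_0\eta\max_{x\in A}e^{x^2}<\theta/2$, and take $N$ and $u_n$ from Lemma~\ref{lem:damp}. The last two conclusions hold for every $u_n$.

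For integers $K>D\geq\max A$, define
\[
\tilde U=U+\sum_j\sum_{D<k\leq K}\Big(S_j(k^4)\,(\delta_{k^4}-\delta_1)\Big)\otimes\big(R_j^{Y_k}-R_j\big),\qquad Y_k=k^N.
\]
In each new term, the first factor lies in $\cR_1$, and the second lies in $\cS$ and is equivalent to zero. Thus $\tilde U\in\cC$ and $\tilde U\equiv U$. By Lemma~\ref{lem:far} with $\beta=1/(2N)$,
\[
\|\tilde U-U\|_W\leq C\sum_{k>D}ke^{-\pi k+C\sqrt k},
\]
with $C$ independent of $D$ and $K$. Fix $D$ so that the right-hand side is less than $\theta$. Then $\sum_{x,y}|\tilde U|(x,y)\leq B$.

For $D<k\leq K$, the row $\tilde U(k^4,\cdot)$ equals $\sum_jS_j(k^4)R_j^{Y_k}$. The row sums $m_k=\sum_y|\tilde U|(k^4,y)$ therefore satisfy
\[
m_k\leq B\quad(k\leq D),\qquad m_k\leq Ck^{1-N}e^{-\pi k}\quad(D<k\leq K),\qquad m_k\leq Cke^{-\pi k}\quad(k>K).
\]
Every nonzero row of $\tilde U$ is indexed by an element of $A$ or by a fourth power. Lemma~\ref{lem:damp} gives
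\begin{align*}
\sum_{x,y}u_n^*(x)|\tilde U|(x,y)&\leq\frac\theta2+C_\eta\sum_kk^{N-1}|P_n(k^4)|\,m_k\\
&\leq\frac\theta2+C'\xi_n+C'\sum_{k>K}k^Ne^{-\pi k}|P_n(k^4)|,
\end{align*}
where $C'$ is independent of $n$ and $K$. Choose first $n$ and then $K$ so large that the right-hand side is less than $\theta$, and take $u=u_n$.
\end{proof}

For a measure $\tau$ on $\NN^2$, let $\tau_t$ be its image under $\phi_t\times\phi_t$.

\begin{proposition}\label{prop:tau}
Let $T^1,\dots,T^p$ be arrays, each of the form $R\otimes R'$ with $R\in\cR_a$, $R'\in\cR_b$, $a,b\geq1$ and $a+b\geq3$. Let $A_0\subset\NN$ be finite and let $\delta>0$. There are a positive measure $\tau$ on $\NN^2$ and polynomials $f_j,g_j$ with $f_j(0)=g_j(0)=1$ such that:
\begin{enumerate}
\item[(a)] $\sum_iT^i_t[h]^2\leq3\delta\int h^2d\tau_t$ for all $h\in\RR[x,y]$ and $t\in I$;
\item[(b)] $\int(1+x^2+y^2)^2d\tau\leq\delta$ and $\int W(x)W(y)\,d\tau<\infty$;
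\item[(c)] $\int f_j^*(x)^2d\tau+\max_{A_0}f_j^*+\int f_j^2d\cN\to0$, and likewise for $g_j$ with $y$ in place of $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider one tensor $T=R\otimes R'$. By Lemma~\ref{lem:far},
\[
\sum_{x,y}(1+x^2+y^2)\,|R^Y\otimes(R')^Y|(x,y)\leq CY^{2-a-b}.
\]
Fix $Y$ so that this is less than $\delta/p$. Let $H$ be the restriction of $R^Y$ to $z_1,\dots,z_J$, with the sum of the omitted coefficients added at $z_1$. Then $H\in\cR_1$, and $H\to R^Y$ in norm as $J\to\infty$. The array
\[
U=H\otimes(R')^Y+(R^Y-H)\otimes R'
\]
belongs to $\cC$, is equivalent to $T$, and tends to $R^Y\otimes(R')^Y$. For large $J$ we thus obtain $U^i\in\cC$ with $U^i\equiv T^i$, such that $\kappa=\sum_i|U^i|$ satisfies
\begin{equation}\label{eq:open1}
\sum(1+x^2+y^2)\,\kappa<\delta.
\end{equation}

Now apply Lemma~\ref{lem:move} alternately in $x$ and in $y$, with tolerances $\theta$ tending to zero. We obtain polynomials $f_1,g_1,f_2,g_2,\dots$ and successive tuples $(U^i)$. With small enough tolerances, these tuples satisfy in turn
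\begin{equation}\label{eq:open2}
\sum f_j^*(x)\,\kappa<2^{-j}\delta,\qquad\sum g_j^*(y)\,\kappa<2^{-j}\delta.
\end{equation}
Each inequality in \eqref{eq:open1} and \eqref{eq:open2} defines an open set of tuples, because $W$ dominates every polynomial. After each step, choose a closed ball around the current tuple on which all inequalities obtained so far hold. Take it inside the previous ball and of at most half its radius, and keep the next tuple in its interior. The tuples converge to a limit, again written $(U^i)$, that satisfies all these inequalities and $U^i\equiv T^i$.

For this limit, put
\[
\Theta=1+x^2+y^2+\sum_j\big(f_j^*(x)+g_j^*(y)\big),\qquad\tau=\kappa/\Theta.
\]
We have $\sum\Theta\kappa\leq3\delta$. By Cauchy--Schwarz,
\[
\Big(\sum_i|T_t^i[h]|\Big)^2\leq\Big(\sum|h(\phi_t(x),\phi_t(y))|\,\kappa\Big)^2\leq3\delta\int h^2d\tau_t,
\]
which proves (a). Part (b) follows from $\Theta\geq1+x^2+y^2$, from \eqref{eq:open1}, and from $\|U^i\|_W<\infty$. Since $\Theta\geq f_j^*(x)$, we have $\int f_j^*(x)^2d\tau\leq2^{-j}\delta$. The other two terms in (c) are bounded by the tolerances. The same argument applies to $g_j$.
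\end{proof}

\subsection{Step 3: Construction of the marginals}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
[The grid]: For $M\in\NN$, let
\[
\mu_0=\frac1{32}\sum_{j=0,2,4,6}\binom6j\delta_{M(j+1)},\qquad\nu_0=\frac1{32}\sum_{j=1,3,5}\binom6j\delta_{M(j+1)}.
\]
These measures have the same moments up to degree five. They have different numbers of atoms, so the optimal values of both costs are positive. By scaling, fix $M$ so that both values are at least $2$.

Let $p_0,p_1,p_2$ be the first three orthonormal polynomials, which are common to $\mu_0$ and $\nu_0$. Define the signed measure
\[
\sigma^0=\Big(\sum_{k=0}^2p_k(x)p_k(y)\Big)\,\mu_0\otimes\nu_0.
\]
For every function $f$ and every polynomial $q$ of degree at most two,
\begin{equation}\label{eq:repro}
\int f(x)q(y)\,d\sigma^0=\int fq\,d\mu_0,\qquad\int q(x)f(y)\,d\sigma^0=\int qf\,d\nu_0.
\end{equation}
So $\sigma^0$ has marginals $\mu_0,\nu_0$. Up to degree four, it has the same moments as a measure on the diagonal $x=y$. Both costs therefore integrate to zero against $\sigma^0\otimes\sigma^0$.

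Let $V$ be the space of functions of the form $f(x)+g(y)+s\,xy$, $s\in\RR$, on the grid $\operatorname{supp}\mu_0\times\operatorname{supp}\nu_0$. The quadratic form $\int h^2d\sigma^0$ is positive semidefinite on $V$. Indeed, by Bessel's inequality,
\[
\int(f(x)+g(y))^2d\sigma^0=\int f^2d\mu_0+\int g^2d\nu_0+2\sum_{k=0}^2\int fp_k\,d\mu_0\int gp_k\,d\nu_0\geq0,
\]
and by \eqref{eq:repro} the function $xy-x^2$ is orthogonal to all of $V$. Put
\[
\sigma^1=(1-\vartheta)\sigma^0+\vartheta\,\mu_0\otimes\nu_0,
\]
with $\vartheta>0$ so small that both costs have integral less than $\eps$ against $\sigma^1\otimes\sigma^1$. The form $\int h^2d\sigma^1$ is positive definite on $V$.

[Positivity]: Let $R_a\in\cR_a$ be the divided difference of order $a$ at the $\phi_t$-images of the first $a+1$ atoms of $\mu_0$. Define $R_b'\in\cR_b$ similarly for $\nu_0$. Let the $T^i$ be the tensors $R_a\otimes R'_b$ with $1\leq a\leq3$, $1\leq b\leq2$ and $a+b\geq3$.

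By Newton's interpolation formula, a function on the grid that is annihilated by all the $T_0^i$ lies in $V$. By compactness of the unit sphere, there is therefore a $\Lambda>0$ such that the form
\begin{equation}\label{eq:finsler}
h~\longmapsto~\int h^2d\sigma^1+\Lambda\sum_i\Big(\sum_{x,y}T^i_t(x,y)h(x,y)\Big)^2
\end{equation}
is positive definite on all functions on the grid when $t=0$. By continuity, this remains true for $t\in I$ if $t_0$ is small.

Apply Proposition~\ref{prop:tau} with $3\delta\Lambda\leq1$ and $A_0=\operatorname{supp}(\mu_0+\nu_0)$. By (a) and \eqref{eq:finsler}, the signed measure $(\sigma^1+\tau)_t$ is nonnegative on squares of polynomials for every $t\in I$. Choose a smooth probability density $\psi$ on $\RR$ supported in $I$, and put
\[
\sigma=\frac1Z\Big(\int_I(\sigma^1+\tau)_t\,\psi(t)\,dt+\delta\,\cN\otimes\cN\Big),\qquad Z=1+\tau(\NN^2)+\delta.
\]
Then $\sigma$ defines a pseudo-coupling of its marginals $\mu$ and $\nu$.

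[The marginals]: The marginals of $\sigma^1+\tau$ are positive measures on $\NN$. Averaging over $t$ turns an atom at $x$ into a smooth bump supported in $[x,x+\frac12]$. With the Gaussian term, $\mu$ and $\nu$ thus have positive $C^\infty$ densities. By (b), they integrate $e^{\omega(|x|)}$. By (c), we have $\int f_j^2d\mu\to0$ and $\int g_j^2d\nu\to0$, while $f_j(0)=g_j(0)=1$. Both are therefore determinate by (F2).

[The values]: Let $t_0$ and $\delta$ tend to zero. By (b), the moments of $\sigma$ up to degree four tend to those of $\sigma^1$. So eventually both costs have integral less than $\eps$ against $\sigma\otimes\sigma$. Proposition~\ref{prop:feasible} then gives $\rho^r_d\leq\eps$ for all $r,d$.

Meanwhile, $\mu\to\mu_0$ and $\nu\to\nu_0$ weakly. Along any such sequence the couplings are tight, and their limit points are couplings of $\mu_0$ and $\nu_0$. Both costs are continuous and nonnegative, so $\liminf\ropt\geq2$. Any sufficiently small $t_0$ and $\delta$ prove the theorem.
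\end{proof}

\section{Two explicit instances}

\subsection{A marginal outside the earlier criteria}

\begin{proposition}\label{prop:beyond}
Let $\lambda$ be the probability measure proportional to $\cN+\sum_{k\geq1}e^{-2\pi k-\sqrt k}\delta_{k^4}$. Then Theorem~\ref{thm:conv} applies when all coordinate marginals equal $\lambda$. However, the polynomials are not dense in $L^p(\lambda)$ for any $p>2$.
\end{proposition}

\begin{proof}
The measure integrates $e^{|x|^{1/4}}$. The polynomials of Lemma~\ref{lem:damp} satisfy $\int u_n^2d\lambda\leq C\eta+C_\eta'\xi_n^2$, which can be made arbitrarily small. So $\lambda$ is determinate by (F2), and has infinite index by (F4).

By \eqref{eq:lagrange}, for every $q>2$ and every real or complex polynomial $u$,
\[
|u(i)|\leq C\sum_kke^{-\pi k}|u(k^4)|\leq C_q\|u\|_{L^q(\lambda)}.
\]
Suppose that polynomials $v_j$ tend to $(x-i)^{-1}$ in $L^p(\lambda)$. By H\"older's inequality, $1-(x-i)v_j\to0$ in $L^q(\lambda)$ for $2<q<p$. These polynomials equal $1$ at $i$, a contradiction.
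\end{proof}

\subsection{Discrete marginals with stretched-exponential tails}

Finally, we show that infinite index cannot be replaced by determinacy in Assumption~\ref{as:det}.

\begin{proposition}\label{prop:discrete}
There is a determinate probability measure $\lambda$ on $\{0\}\cup\{\pm k^2:k\in\NN\}$, with $\int e^{\sqrt{|x|}}d\lambda<\infty$, such that the hierarchy with $\mu_1=\mu_2=\lambda$ fails to converge for some polynomial cost.
\end{proposition}

\begin{proof}
Let $\mathcal V=\{-1,0,1\}^2\setminus\{0\}$ and
\[
\beta=\sum_{k\geq1}k^{-4}e^{-2\pi k}\sum_{v\in\mathcal V}\delta_{k^2v}.
\]
Put $e_0=-2$ and $e_{\pm1}=1$. For $h\in\RR[x,y]$, the mixed second difference
\[
\Delta(t)=4h(0)+\sum_{v\in\mathcal V}e_{v_1}e_{v_2}h(tv)
\]
is an even polynomial divisible by $t^4$. So $\Delta(t)=t^2p(t^2)$ with $p(0)=0$. By \eqref{eq:lagrange} and \eqref{eq:sinh},
\[
\sum_{k\geq1}\frac{(-1)^{k-1}}{k^3\sinh\pi k}\,\Delta(k^2)=0.
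\]
The coefficient of $h(0)$ here is a strictly decreasing alternating sum, so it is positive. Hence
\[
|h(0)|\leq C\sum_kk^{-3}e^{-\pi k}\sum_{v\in\mathcal V}|h(k^2v)|\leq C\|h\|_{L^2(\beta)}.
\]
For small $\eps>0$, the signed measure $\beta-\eps\delta_0$ is therefore nonnegative on squares. Its two marginals are equal. They are positive for small $\eps$, because the marginals of $\beta$ have an atom at $0$. After normalization we obtain a pseudo-coupling $\ell$ of a measure $\lambda$ with itself, and $\lambda$ has the stated tails.

The polynomials $xP_n(x^2)$ have derivative $1$ at $0$. Their squared norms are $O(\xi_n^2)$, both for $\lambda$ and for the marginals of $\beta$. By (F2) and Cauchy's estimate, these measures are determinate. By (F3), so is $\beta$.

If $\beta-\eps\delta_0$ had the moments of a positive measure $\beta'$, we would get $\beta=\beta'+\eps\delta_0$. But $\beta$ has no atom at the origin. So by (F1) there is a nonnegative polynomial $f$ with $\ell(f)<0$. For the cost $c=f(\bx_1)$, Proposition~\ref{prop:feasible} gives $\rho^r_d\leq\ell(f)<0\leq\ropt$ for all $r,d$.
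\end{proof}

\end{document}
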